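# Dimension-Free Bounds on Missing Information and Data Augmentation for Noisy Markov Random Fields of Bounded Order and Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a latent Markov random field depends on how much information survives the observation noise. We consider binary fields whose cliques have at most $k$ sites and whose total interaction at each site is at most $\lambda$. The graph may be dense and $\lambda$ may be large, so the class contains Ising models of bounded degree and dense exponential random graphs at every temperature. Suppose that each site is flipped independently with probability $(1-\rho)/2$. We prove that the Kullback–Leibler and Bhattacharyya divergences between any two such fields keep at least a fraction $c(k,\lambda)\rho^{2k}$ of their value, whatever the number of sites $n$. The power of $\rho$ is optimal.

We then study data augmentation with exact conditional draws, a fixed number of parameters and an arbitrary prior. Convergence is measured on average over model-generated data and over a starting point drawn from the posterior. If the noise level is known, the number of iterations needed is bounded independently of $n$. If it is unknown, with $\rho$ bounded away from 0 and 1, the number is bounded exactly when the noise level can be estimated at rate $n^{-1/2}$. We verify this condition for the square lattice Ising model with interaction in a compact subset of $(0,\infty)$, which may contain the critical point.

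## 1 INTRODUCTION

### 1.1 Motivation

This paper concerns Markov random fields (MRFs) that are seen only through noise, such as an image with corrupted pixels or a social network with misreported ties. Write $x$ for the hidden field, $y$ for the data and $\theta$ for the parameters. The usual way to simulate from $p(\theta|y)$ is data augmentation (DA), which alternates updates of $x$ and $\theta$ (Tanner and Wong, 1987).

Everitt (2012) identifies three obstacles to this approach. The update of $\theta$ involves an intractable normalising constant. The update of $x$ is a high-dimensional simulation problem. Finally, even with exact updates, posterior dependence between $x$ and $\theta$ might leave the chain almost immobile. That paper links the third obstacle to phase changes in the hidden field, and develops a particle MCMC method to avoid it. It also finds approximate Bayesian computation (ABC) hard to assess, because the natural summaries stop being sufficient once noise is added.

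Both concerns lead to one question: how much of what $x$ says about $\theta$ survives in $y$? We show that, for fields of bounded order and strength and a known noise level, a fixed fraction always survives. The fraction does not depend on the size or density of the graph, or on the presence of a phase change. We also characterise when the third obstacle occurs, for a fixed number of parameters and in the averaged sense of section 1.3. It occurs exactly when the data leave the *noise level* more uncertain than order $n^{-1/2}$.

### 1.2 Models

#### 1.2.1 Markov Random Fields

Let $V$ be a set of $n$ sites and let $x\in\{-1,1\}^V$. Every function of $x$ has a unique expansion $h(x)=\sum_{A\subseteq V}\hat h(A)x_A$, where $x_A=\prod_{i\in A}x_i$. Its *degree* is the largest $|A|$ with $\hat h(A)\ne0$, and its *strength* is
$$\|h\|=\max_{i\in V}\sum_{A\ni i}|\hat h(A)|.$$
This is the quantity called width by Klivans and Meka (2017). For $k\ge1$ and $\lambda>0$, let $\mathcal M(k,\lambda)$ be the class of distributions $f\propto e^{H}$ with $H$ of degree at most $k$ and $\|H\|\le\lambda$. We call $k$ the *order* of the class. We never assume that $\lambda$ is small, that the interactions have a particular sign, or that sites have few neighbours.

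A parametric model has the form
$$f(x|\theta_x)=\frac{\exp(\theta_x^TS(x))}{Z(\theta_x)},\qquad \theta_x\in\Theta_x=\{\theta_x\in\mathbb R^d:\|\theta_x^TS\|\le\lambda\}.\tag{1}$$
The $d$ components of $S$ have degree at most $k$ and are linearly independent modulo constants. Thus $\Theta_x$ is compact and convex.

#### 1.2.2 Ising Models and Exponential Random Graphs

The Ising model has $S(x)=\sum_{i\sim j}x_ix_j$. On a graph with maximum degree $b$ it belongs to $\mathcal M(2,b|\theta_x|)$.

In an exponential random graph model (ERGM) on $N$ actors, the sites are the pairs of actors, and $x_i=1$ marks a tie. Let $G$ be a small graph with $v_G$ vertices, none isolated, and $e_G$ edges. Let $S_G$ be $N^{2-v_G}$ times the number of copies of $G$. This is the usual dense scaling (Chatterjee and Diaconis, 2013). A given pair lies in at most $2e_GN^{v_G-2}$ potential copies, so $\|S_G\|\le e_G$. The model therefore has order $\max_G e_G$ and strength at most $\sum_G|\theta_G|e_G$, for every $N$.

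#### 1.2.3 Noisy Observations

We use the observation model of Everitt (2012),
$$g(y|x,\theta_y)=\frac{\exp(\theta_y\,x^Ty)}{(2\cosh\theta_y)^n},\qquad y\in\{-1,1\}^V,\quad \theta_y>0 .\tag{2}$$
With $\rho=\tanh\theta_y$, each site is flipped independently with probability $(1-\rho)/2$. The *noise-corrected* version of a function $h$ is
$$\tilde h(y)=\sum_A\rho^{-|A|}\hat h(A)y_A .$$
It satisfies $E[\tilde h(Y)|x]=h(x)$. Corrections of this kind are well established; see Goel et al. (2019) and Chang et al. (2022).

### 1.3 Inference

#### 1.3.1 Data Augmentation

Let $\theta=(\theta_x,\theta_y)$. One iteration of DA draws $x\sim p(\cdot|\theta,y)$ and then a new parameter from $p(\cdot|x,y)$. Denote the resulting kernel by $K_y$. Taking both draws to be exact separates the third obstacle from the other two.

We measure convergence by
$$\Delta(t)=E\,\big\|K_Y^t(\theta,\cdot)-p(\cdot|Y)\big\|_{TV},$$
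where $(\theta,Y)$ is drawn from the joint distribution defined by the prior and the model. Thus $\Delta(t)$ is the distance to the posterior after $t$ steps, averaged over the data and over a starting point drawn from the posterior. If the initial distribution has density at most $w$ relative to the posterior, its average error after $t$ steps is at most $w\Delta(t)$.

#### 1.3.2 Previous Work

The link between missing information and the speed of EM and DA is classical (Dempster et al., 1977; Liu et al., 1994; Sahu and Roberts, 1999). Bounds that do not grow with the sample size have been derived from asymptotic normality, in models with independent observations or groups (Kamatani, 2014; Ascolani and Zanella, 2024). For a latent MRF no such limit is available in general. Conditioning on noisy data can even create a phase transition that the hidden field does not have (Rebeschini and van Handel, 2015).

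For noisy lattice fields, consistent estimators were obtained by Frigessi and Piccioni (1990), Comets and Gidas (1992) and Barsky and Gandolfi (1995). Goel et al. (2019) recover the coefficients of an Ising model of bounded strength from independent noisy samples. Lee et al. (2025) compute the information about a Gaussian emission parameter when the labels follow a known mean-field Ising model. We know of no earlier comparison of noisy and clean divergences that holds uniformly over $\mathcal M(k,\lambda)$.

Our proofs use two ideas from the theory of fully observed Ising models. One is the variance bound for the pseudo-likelihood score of Chatterjee (2007). The other is to condition on part of the field until the rest is weakly dependent (Dagan et al., 2021). Lower bounds on the variance of quadratic statistics are studied in the latter paper and by Daskalakis et al. (2025). We need such bounds for every degree, and for exponential moments.

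Section 2 states the information inequality and section 3 treats DA. Section 4 applies both to Ising models and ERGMs. The main proofs are in the appendices.

## 2 INFORMATION IN A NOISY FIELD

### 2.1 A Reverse Data Processing Inequality

Define the Kullback–Leibler and Bhattacharyya divergences by
$$D_{KL}(f,f')=\sum_xf(x)\log\frac{f(x)}{f'(x)},\qquad D_B(f,f')=-\log\sum_x\sqrt{f(x)f'(x)} .$$
Let $l$ and $l'$ be the distributions of $y$ when $x$ has distribution $f$ and $f'$, with the same noise level. Adding noise cannot increase either divergence. Our first result is a converse.

**Theorem 1.** *There is a constant $c=c(k,\lambda)>0$ such that, for every $n$, all $f,f'\in\mathcal M(k,\lambda)$, every $\rho\in(0,1)$ and $D\in\{D_{KL},D_B\}$,*
$$c\rho^{2k}\,D(f,f')\le D(l,l')\le D(f,f').$$
*The lower bound still holds if $y$ is replaced by any statistic that determines $\tilde h(y)$, where $h=\log(f'/f)$.*

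The two fields need not share a graph or belong to a common low-dimensional family. The divergence between them may be of any size.

The power of $\rho$ cannot be improved. Take $f$ uniform and $f'=2^{-n}(1+\epsilon x_1\cdots x_k)$. The noise replaces $\epsilon$ by $\rho^k\epsilon$, so the ratio of the divergences tends to $\rho^{2k}$ as $\epsilon\to0$. This example also shows that the order must be bounded. The strength must be bounded too: on a single site $D(f,f')$ can be arbitrarily large, while $D(l,l')$ stays bounded.

The main step in the proof concerns the sum of squared derivatives of all orders,
$$\Gamma(h)=\sum_{A\ne\emptyset}(\partial_Ah)^2,\qquad \partial_Ah=\sum_{B\supseteq A}\hat h(B)x_{B\setminus A}.$$
This function controls the error of $\tilde h(Y)$ as an estimate of $h(x)$. We show that, under any field in $\mathcal M(k,\lambda)$ and for any $h$ of degree at most $k$ and strength at most $\lambda$,
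$$E\,e^{a\Gamma(h)}\le\big(Ee^{h}\;Ee^{-h}\big)^{1/2},\qquad a=a(k,\lambda)>0 .\tag{3}$$
Inequalities in the opposite direction follow from logarithmic Sobolev inequalities (Bobkov and Götze, 1999), and their constants deteriorate at a phase transition. The constant in (3) does not.

### 2.2 Missing Information and Summary Statistics

In model (1) with known noise, let $I_x$, $I_y$ and $I_{\tilde S}$ be the Fisher information about $\theta_x$ in $x$, in $y$ and in $\tilde S(y)$.

**Corollary 1.** *There is a constant $c=c(k,\lambda)>0$ such that, for every $\theta_x\in\Theta_x$ and $\delta\in\mathbb R^d$,*
$$c\rho^{2k}I_x\preceq I_{\tilde S}\preceq I_y\preceq I_x,\qquad \delta^T(I_x-I_y)\delta\le\rho^{-2k}E\,\Gamma(\delta^TS).$$

The fraction of missing information is therefore at most $1-c\rho^{2k}$ in every direction, for all $n$ and $d$. For ABC with known noise, the $d$ summaries $\tilde S(y)$ retain a fixed fraction of the information in the clean field. By Theorem 1 the same is true of the divergence between any two parameter values.

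### 2.3 Other State Spaces and Observation Models

Theorem 1 extends to Potts models, continuous observations and data that are missing completely at random.

**Corollary 2.** *Let $f$ and $f'$ be distributions on $\{1,\dots,q\}^V$. Suppose that each is proportional to $\exp\sum_A\phi_A$, where $\phi_A$ depends only on the sites in $A$, $|A|\le k$, and $\sum_{A\ni i}\max|\phi_A|\le\lambda$ for every $i$. Let the sites be observed independently, through channels that are the same under $f$ and $f'$. Suppose that for every site $i$ and state $a$ there is a function $w_{ia}$ with $|w_{ia}|\le M$ and $E[w_{ia}(Y_i)|x_i]=1\{x_i=a\}$. Then*
$$D(l,l')\ge c(k,\lambda,q,M)\,D(f,f')$$
*for $D\in\{D_{KL},D_B\}$, where $c(k,\lambda,q,M)>0$.*

## 3 DATA AUGMENTATION

### 3.1 Convergence

Corollary 1 suggests that DA should be fast, but does not prove it, since the posterior may be multimodal or far from Gaussian. The next result makes no assumption about its shape.

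Fix $0<\tau_0\le\tau_1<\infty$. Let the prior be any distribution on $\Theta_x\times[\tau_0,\tau_1]$. It may be discrete, depend on $n$, or concentrate at a phase transition. The case $\tau_0=\tau_1$ is that of known noise. Define
$$e(r)=\inf_{\hat\theta_y}P\big(\sqrt n\,|\hat\theta_y(Y)-\theta_y|>r\big),$$
where the infimum is over all estimators and $\theta$ is drawn from the prior.

**Theorem 2.** *For the model (1)–(2) there are constants $C,\alpha>0$, depending only on $(k,\lambda,d,\tau_0,\tau_1)$, with the following properties.*

*(a) For all $t\ge1$ and $r>0$,*
$$e(r)-\frac{Ct}{r^2}\ \le\ \Delta(t)\ \le\ Ct^{-\alpha}+4\,e\big(\alpha\sqrt{\log t}\big).$$

*(b) If the noise is known, then $\Delta(t)\le Ct^{-\alpha}$.*

*(c) If the noise is known, let $\hat\theta(y)$ maximise the concave function*
$$Q(\theta_x)=\theta_x^T\tilde S(y)-\log\sum_x\exp\big(\theta_x^TS(x)+\theta_yx^Ty\big)$$
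*over $\Theta_x$. Then, for $t\ge16$,*
$$E\big\|K_Y^{t+1}(\hat\theta(Y),\cdot)-p(\cdot|Y)\big\|_{TV}\le C\,\frac{\log\log t}{\log t}.$$

Consider a sequence of models and priors with the same $(k,\lambda,d,\tau_0,\tau_1)$. Part (a) gives
$$\lim_{t\to\infty}\sup_n\Delta_n(t)=0\quad\Longleftrightarrow\quad\lim_{r\to\infty}\sup_ne_n(r)=0 .$$
So a bounded number of iterations suffices if and only if the noise level can be estimated at rate $n^{-1/2}$. No rate of estimation for $\theta_x$ is needed.

Part (c) supplies a starting point that depends only on the data. The function $Q$ does not involve $Z(\theta_x)$. It is the recovery log-likelihood of Gao et al. (2021), with the unobserved $S(x)$ replaced by its unbiased estimate.

### 3.2 The Rate in Theorem 2

No geometric rate holds uniformly in part (b). Take $S=\sum_ix_i$, $\rho=1/2$, and the uniform prior on the two points with $\tanh\theta_x=\pm4/5$. Write $f_\pm$ and $l_\pm$ for the corresponding distributions of $x$ and $y$.

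By the Cauchy–Schwarz inequality, two independent posterior draws differ with probability
$$\sum_y\frac{l_+l_-}{l_++l_-}\ge\tfrac12\Big(\sum_y\sqrt{l_+l_-}\Big)^2=\tfrac12(21/25)^n .$$
One stationary step of DA changes $\theta_x$ with probability $\sum_xf_+f_-/(f_++f_-)\le\frac12(3/5)^n$. Hence
$$2\Delta(t)\ge(21/25)^n-t(3/5)^n.$$
Choosing the smallest $n$ with $(7/5)^n\ge2t$ gives $\Delta(t)\ge1/(12t)$.

## 4 APPLICATIONS

### 4.1 Ising Model

Consider the Ising model on a square grid with $n$ pixels and free or periodic boundary. Here $\tilde S(y)=\rho^{-2}\sum_{i\sim j}y_iy_j$, which is a multiple of the first summary used for ABC by Everitt (2012). When the noise is known, Corollary 1 shows that this summary keeps a fraction at least $c\rho^4$ of the information.

On this graph $\Gamma(S)\le18n$, so $I_x-I_y\le18\rho^{-4}n$ at every temperature. At the critical point on the torus, $I_x=\operatorname{Var}S$ is of order $n\log n$ (Ferdinand and Fisher, 1969). The fraction of missing information there is therefore $O(1/\log n)$. At the phase change, noise of any fixed known level removes a vanishing proportion of the information.

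For this model we can also treat an unknown noise level.

**Theorem 3.** *For the noisy Ising model on a square grid, let $(\theta_x,\theta_y)$ have any prior on $[\tau_0,\tau_1]^2$, where $\tau_0>0$. Then $\Delta(t)\le Ct^{-\alpha}$, where $C,\alpha>0$ depend only on $\tau_0$ and $\tau_1$.*

### 4.2 Social Network Data

Consider an ERGM with a fixed list of subgraph counts and bounded parameters in the scaling of section 1.2.2. If the error rate is known, Theorem 2 bounds the number of DA iterations independently of the number of actors. This includes parameter values at which several phases coexist. A known error rate arises, for example, when ties are flipped deliberately to protect privacy (Karwa et al., 2017).

The statistic $\tilde S_G$ is an affine combination of the observed counts of subgraphs of $G$. For the edge and two-star model of Everitt (2012), the observed edge and two-star counts therefore determine $\tilde S$, and Corollary 1 applies to them.

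An unknown error rate can change the outcome. In the model with edges only, take $S=\sum_ix_i$ and a fixed prior with a density. The distribution of $y$ depends only on the product $\tanh\theta_x\tanh\theta_y$. Given this product, $\theta_y$ still has a continuous distribution. Hence there is an $\epsilon>0$ with $e(\epsilon\sqrt n)\ge1/2$ for all $n$. Theorem 2(a) then gives $\Delta(t)\ge1/4$ for all $t\le cn$, with $c>0$ independent of $n$.

## 5 DISCUSSION

For fields of bounded order and strength, noise of a known level costs at most a constant factor in information. For a fixed number of parameters, the averaged convergence time of exact DA can grow with $n$ only through uncertainty about the noise level.

These results do not conflict with the failures of DA reported by Everitt (2012). The priors used there allow $\theta_y$ to approach zero, and both conditional updates are carried out by Markov chains. Our bounds count exact iterations and say nothing about the cost of one iteration, so the first two obstacles remain.

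The bounds for DA are averages under a correctly specified model, and do not cover arbitrary starting points. We have not tried to optimise the constants. Sparse ERGMs, whose edge parameter diverges with $N$, have unbounded strength and are not covered.

## Appendix A: Proof of the Information Inequality

In this appendix $c$ and $C$ denote positive constants that depend only on $k$ and $\lambda$ and may change from line to line. Write $\partial_i=\partial_{\{i\}}$ and $\Gamma_m(h)=\sum_{|A|=m}(\partial_Ah)^2$, so that $\Gamma=\sum_{m\ge1}\Gamma_m$. For $i\ne j$ put
$$J_{ij}(H)=\sum_{A\ni i,j}|\hat H(A)|,\qquad J(H)=\max_i\sum_{j\ne i}J_{ij}(H).$$
If $H$ has degree at most $k$, then $J(H)\le k\|H\|$. Fixing some of the variables does not increase the degree, the strength or any $J_{ij}$.

We first prove a variance form of (3), then (3) itself, and then a bound on the error of $\tilde h$.

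**Lemma 1.** *If $h$ has degree at most $k$, then $\Gamma(h)$ has degree at most $2k$, and*
$$\|\Gamma(h)\|\le2^{k+1}k\|h\|^2,\qquad \Gamma_1(\Gamma(h))\le2^{k+4}k\|h\|^2\,\Gamma(h).$$

*Proof.* Let $w=\|h\|$. Expanding the squares gives
$$\Gamma(h)=\sum_{B,B'}\big(2^{|B\cap B'|}-1\big)\hat h(B)\hat h(B')\,x_{B\triangle B'} .$$
A term containing $x_i$ has $i\in B$ or $i\in B'$. For given $B$ with $|B|\le k$, the sum of $|\hat h(B')|$ over sets $B'$ that meet $B$ is at most $kw$. This proves the claims about degree and strength.

For any function $F$ we have $\partial_i(F^2)=2\,\partial_iF\,(F-x_i\partial_iF)$. For nonempty $A$ and $i\notin A$, let $a_{A,i}=|\partial_{A\cup\{i\}}h|$. Then
$$|\partial_i\Gamma(h)|\le2\sum_Aa_{A,i}\big(|\partial_Ah|+a_{A,i}\big).$$
These numbers satisfy
$$a_{A,i}\le w,\qquad \sum_Aa_{A,i}\le2^kw,\qquad\sum_ia_{A,i}\le kw,\qquad\sum_{A,i}a_{A,i}^2\le k\Gamma(h).$$
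By the Cauchy–Schwarz inequality with weights $a_{A,i}$,
$$\sum_i(\partial_i\Gamma(h))^2\le2^{k+3}w\sum_{A,i}a_{A,i}\big((\partial_Ah)^2+a_{A,i}^2\big)\le2^{k+4}kw^2\,\Gamma(h).\qquad\square$$

**Lemma 2.** *Under any distribution in $\mathcal M(k,\lambda)$, every $h$ of degree at most $k$ satisfies*
$$E\,\Gamma(h)\le C\,E\,\Gamma_1(h),\qquad E\,\Gamma_1(h)\le C\operatorname{Var}h .$$

*Proof.* Let the distribution be proportional to $e^H$, and write $J_{ij}=J_{ij}(H)$. Define
$$\xi_i=x_i-\tanh\partial_iH,\qquad \sigma_i=1-\tanh^2\partial_iH\in[\cosh^{-2}\lambda,1].$$
Conditioning on all sites other than $i$ gives, for every function $F$,
$$E[\xi_iF]=E[\sigma_i\,\partial_iF].\tag{4}$$
Both $\tanh$ and $\tanh^2$ are 1-Lipschitz. Hence $|\partial_j\xi_i|\le J_{ij}$ and $|\partial_j\sigma_i|\le J_{ij}$ for $j\ne i$. We also use the product rule $\partial_i(FF')=F\partial_iF'+(F')^{(i)}\partial_iF$, where the superscript $(i)$ means that $x_i$ is flipped.

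For the moment let $h$ be arbitrary. Put $a_i=\partial_ih$, $b_{ij}=\partial_i\partial_jh$ and $U=\sum_i\xi_ia_i$. Since $a_i$ does not depend on $x_i$, equation (4) gives $EU=0$ and
$$E[hU]=\sum_iE[\sigma_ia_i^2]\ge c\,E\,\Gamma_1(h).\tag{5}$$
It also gives
$$EU^2=\sum_iE[\sigma_ia_i\partial_iU]=\sum_iE[\sigma_ia_i^2]+\sum_{i\ne j}E\big[\sigma_ia_i\big(\xi_jb_{ij}+a_j^{(i)}\partial_i\xi_j\big)\big].$$
Here $|a_j^{(i)}|\le|a_j|+2|b_{ij}|$. Applying (4) at site $j$,
$$E[\sigma_ia_i\xi_jb_{ij}]=E[\sigma_jb_{ij}\,\partial_j(\sigma_ia_i)]\le E\big[b_{ij}^2+J_{ij}|a_i||b_{ij}|\big].$$
The matrix $(J_{ij})$ is symmetric, with row sums at most $k\lambda$. Therefore
$$EU^2\le E\Big[\sum_ia_i^2+\sum_{i\ne j}\big(b_{ij}^2+3J_{ij}|a_i||b_{ij}|+J_{ij}|a_i||a_j|\big)\Big]\le C\,E[\Gamma_1(h)+\Gamma_2(h)].$$
Combining this with (5) and the Cauchy–Schwarz inequality, we obtain a constant $C_0$ such that
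$$\big(E\,\Gamma_1(h)\big)^2\le C_0\operatorname{Var}(h)\;E[\Gamma_1(h)+\Gamma_2(h)]\qquad\text{for every }h.\tag{6}$$

We now show by induction on $m$ that $E\,\Gamma_1(h)\le L_m\operatorname{Var}h$ whenever $h$ has degree at most $m$. We may take $L_0=0$. If $h$ has degree at most $m$, each $\partial_ih$ has degree at most $m-1$, so
$$2E\,\Gamma_2(h)=\sum_iE\,\Gamma_1(\partial_ih)\le L_{m-1}\sum_iE(\partial_ih)^2=L_{m-1}E\,\Gamma_1(h).$$
By (6) we may take $L_m=C_0(1+L_{m-1})$. This proves the second claim.

For the first claim, let $m\ge1$. Then
$$(m+1)E\,\Gamma_{m+1}(h)=\sum_{|A|=m}E\,\Gamma_1(\partial_Ah)\le L_kE\,\Gamma_m(h).$$
Iterating this and summing over the orders up to $k$ completes the proof. $\square$

We next recall the Poincaré inequality under Dobrushin's condition. If $J(H)\le1/2$, then under the distribution proportional to $e^H$ every function $F$ satisfies
$$\operatorname{Var}F\le2E\,\Gamma_1(F).\tag{7}$$
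Indeed, flipping $x_j$ changes the conditional distribution of $x_i$ by at most $J_{ij}$ in total variation. The random scan Gibbs sampler therefore contracts expected Hamming distance by a factor $1-1/(2n)$, and has spectral gap at least $1/(2n)$ (Levin and Peres, 2017, Theorems 14.6 and 13.1). Its Dirichlet form is at most $E\,\Gamma_1(F)/n$. The linear terms of $H$ are unrestricted.

**Lemma 3.** *Suppose that $J(H+sh)\le1/2$ for $s\in[0,1]$. Let $E_s$ denote expectation under the distribution proportional to $e^{H+sh}$. If $F\ge0$ satisfies $\Gamma_1(F)\le aF$ and $\Gamma_1(h)\le bF$, then for $s\in[0,1]$*
$$e^{-2\sqrt{ab}}E_0F\le E_sF\le e^{2\sqrt{ab}}E_0F,$$
*and*
$$\log E_0e^h-E_0h\le b\,e^{2\sqrt{ab}}E_0F .$$

*Proof.* By (7), $|\frac{d}{ds}E_sF|=|\operatorname{Cov}_s(F,h)|\le2\sqrt{ab}\,E_sF$. This gives the first claim. The left side of the second claim equals $\int_0^1(1-s)\operatorname{Var}_s(h)\,ds$, and $\operatorname{Var}_sh\le2bE_sF$ by (7). $\square$

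**Lemma 4.** *There is a constant $a=a(k,\lambda)>0$ such that (3) holds under every $\mu\in\mathcal M(k,\lambda)$, for every $h$ of degree at most $k$ with $\|h\|\le\lambda$.*

*Proof.* Write $\Gamma=\Gamma(h)$, and let $\nu\propto\mu e^{a\Gamma}$. By Lemma 1 we have $\nu\in\mathcal M(2k,\lambda+1)$ for all sufficiently small $a$. No constant below depends on $a$. Since $E_\nu e^{\pm h-a\Gamma}=E_\mu e^{\pm h}/E_\mu e^{a\Gamma}$, it is enough to prove that
$$\log E_\nu e^{h-a\Gamma}+\log E_\nu e^{-h-a\Gamma}\ge0 .\tag{8}$$

Give each pair of sites the weight $J_{ij}(\log\nu)+J_{ij}(h)$. The total weight at any site is at most a constant $W$. Partition $V$ into $m=\lceil2W\rceil$ classes, some possibly empty, so as to minimise the total weight within classes. Moving a site to another class cannot reduce this total. Each site therefore has weight at most $W/m\le1/2$ to its own class. This argument is due to Lovász (1966).

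Fix a class $T$ and the values of all sites outside $T$. For $|s|\le1$, let $E_s$ refer to the conditional distribution on $T$ that is proportional to $\nu e^{sh}$. All of these distributions belong to $\mathcal M(2k,2\lambda+1)$ and have $J\le1/2$.

Put $\Gamma^T=\sum_{\emptyset\ne A\subseteq T}(\partial_Ah)^2$, which is $\Gamma$ computed for the restriction of $h$ to $T$. By Lemma 1, we can apply Lemma 3 on $T$ to the tilts $\pm h$, both with $F=\Gamma$ and with $F=\Gamma^T$. Together with Lemma 2, this gives
$$E_{\pm1}\Gamma\le C\,E_0\Gamma,\qquad \operatorname{Var}_sh\ge c\,E_s\Gamma^T\ge c\,E_0\Gamma^T\quad(|s|\le1).$$
Jensen's inequality under $E_{\pm1}$ gives $\log E_0e^{\pm h-a\Gamma}\ge\log E_0e^{\pm h}-aE_{\pm1}\Gamma$. We also have
$$\log E_0e^h+\log E_0e^{-h}=\int_{-1}^1(1-|s|)\operatorname{Var}_s(h)\,ds .$$
It follows that
$$\log E_0e^{h-a\Gamma}+\log E_0e^{-h-a\Gamma}\ge c\,E_0\sum_{i\in T}(\partial_ih)^2-Ca\,E_0\Gamma .$$

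Average this under $\nu$ over the sites outside $T$, using Jensen's inequality on the left. Then average over the $m$ classes. The left side of (8) is found to be at least
$$(c/m)\,E_\nu\Gamma_1(h)-Ca\,E_\nu\Gamma(h).$$
By Lemma 2 applied to $\nu$, this is nonnegative for small enough $a$. $\square$

**Lemma 5.** *Let $h$ have degree at most $k$. For every $x$,*
$$\operatorname{Var}(\tilde h(Y)|x)\le\rho^{-2k}\Gamma(h)(x),\tag{9}$$
$$\Gamma(h)(x)\le E[\Gamma(\tilde h)(Y)|x]\le2^k\rho^{-2k}\Gamma(h)(x).\tag{10}$$
*If also $\|h\|\le\rho^k/(2k)$, then*
$$\log E\big[e^{\tilde h(Y)}\big|x\big]\le h(x)+C\rho^{-2k}\Gamma(h)(x).\tag{11}$$

*Proof.* Write $Y/\rho=x+z$. Given $x$, the $z_i$ are independent, with mean zero and variance $v=\rho^{-2}-1$. Regarding $h$ as a multilinear polynomial, we have $\tilde h(Y)=h(x+z)$. Taylor's formula gives
$$\partial_A\tilde h(Y)=\rho^{-|A|}\sum_{B\cap A=\emptyset}\partial_{A\cup B}h(x)\,z_B .$$
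The $z_B$ are orthogonal, so
$$E[(\partial_A\tilde h)^2|x]=\rho^{-2|A|}\sum_{B\cap A=\emptyset}v^{|B|}(\partial_{A\cup B}h(x))^2 .$$
Taking $A=\emptyset$ gives (9), and summing over $A\neq\emptyset$ gives (10).

For (11), note that $\log g(y|x,\theta_y)$ is linear in $y$ and that $J(\tilde h)\le k\rho^{-k}\|h\|\le1/2$. Apply Lemma 3 to the tilt $\tilde h$ with $F=\Gamma(\tilde h)$, using Lemma 1 and (10). $\square$

**Proof of Theorem 1.** The upper bound is the data processing inequality.

Let $h=\log(f'/f)$ and $B=D_B(f,f')$. Then $h$ has degree at most $k$ and $\|h\|\le2\lambda$. The distribution $\mu=e^B\sqrt{ff'}$ belongs to $\mathcal M(k,\lambda)$ and satisfies $E_\mu e^{\pm h/2}=e^B$. Lemma 4 applied to $h/2$ gives $E_\mu e^{a\Gamma(h)/4}\le e^B$. By Jensen's inequality,
$$E_f\,e^{h/2+a\Gamma(h)/8}=e^{-B}E_\mu e^{a\Gamma(h)/8}\le e^{-B/2}.$$

Let $\kappa=c\rho^{2k}$. Choose $c$ so small that $\kappa\le1/2$, that $\|\kappa h\|\le\rho^k/(2k)$, and that $C\rho^{-2k}\kappa\le a/4$ for the constant $C$ in (11). Then (11) and Jensen's inequality give
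$$E_l\,e^{\kappa\tilde h}\le E_f\big(e^{h/2+a\Gamma(h)/8}\big)^{2\kappa}\le e^{-\kappa B}.$$
Exchanging $f$ and $f'$ gives $E_{l'}e^{-\kappa\tilde h}\le e^{-\kappa B}$.

By the Cauchy–Schwarz inequality,
$$\sum_y\sqrt{l\,l'}\le\big(E_le^{\kappa\tilde h}\;E_{l'}e^{-\kappa\tilde h}\big)^{1/2}\le e^{-\kappa B},$$
which is the claim for $D_B$. The variational formula for relative entropy gives
$$D_{KL}(l',l)\ge\kappa E_{l'}\tilde h-\log E_le^{\kappa\tilde h}\ge\kappa E_{f'}h=\kappa D_{KL}(f',f).$$
The same holds with $f$ and $f'$ exchanged. Both arguments use only functions of $\tilde h$, so they apply to any statistic that determines it. $\square$

**Proof of Corollary 1.** Apply Theorem 1, with $\lambda+1$ in place of $\lambda$, to the parameters $\theta_x$ and $\theta_x+\epsilon\delta$ and the statistic $\tilde S$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $I_{\tilde S}\succeq c\rho^{2k}I_x$. The other two matrix inequalities follow from data processing.

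Let $h=\delta^TS$. Then $\delta^T(I_x-I_y)\delta=E\operatorname{Var}(h|Y)\le E(h(X)-\tilde h(Y))^2$. Now use (9). $\square$

**Proof of Corollary 2.** Replace $w_{iq}$ by $1-\sum_{a<q}w_{ia}$. We may then assume that $\sum_aw_{ia}=1$ and $|w_{ia}|\le qM$.

Let $b=\lceil\log_2q\rceil$, and fix a map $\pi$ from $\{-1,1\}^b$ onto $\{1,\dots,q\}$. Given $x$, draw each $z_i$ independently and uniformly from $\pi^{-1}(x_i)$. The two resulting distributions of $z$ have the same divergences as $f$ and $f'$. They belong to $\mathcal M(kb,\,2^{kb}\lambda+2^b\log q)$.

Let $z'$ be obtained from $z$ by the noise (2), and let $R(\cdot|a)$ be the distribution of $z_i'$ given $x_i=a$. We have $|2^bR-1|\le(1+\rho)^b-1$. Hence, for a small enough $\rho=\rho(q,M)$, the expression $\sum_aw_{ia}(y_i)R(\cdot|a)$ is a probability distribution for every $y_i$. Drawing from it at each site turns $y$ into a variable distributed as $z'$, under either field. The result follows from data processing and Theorem 1. $\square$

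## Appendix B: Convergence of Data Augmentation

In this appendix constants may depend on $(k,\lambda,d,\tau_0,\tau_1)$. We construct a set of parameter values that has high posterior probability, and on which the distributions $p(x|\theta,y)$ have a common component.

The map $\delta\mapsto\|\delta^TS\|$ is a norm on $\mathbb R^d$. By John's theorem there is a Euclidean norm $|\cdot|$ with $\|\delta^TS\|\le|\delta|\le\sqrt d\,\|\delta^TS\|$.

Fix a reference noise level $\vartheta\in[\tau_0,\tau_1]$, and form $\tilde S$ using $\rho=\tanh\vartheta$. For $u\ge1$ define two further Euclidean norms by
$$N_x(\delta)^2=\Gamma(\delta^TS)(x)+u|\delta|^2,\qquad \tilde N_y(\delta)^2=\Gamma(\delta^T\tilde S)(y)+u|\delta|^2 .$$
For constants $L$ and $\epsilon$ chosen below, let
$$\begin{aligned}
\mathcal A_y&=\{x:\ \tilde N_y(\delta)\le L\,N_x(\delta)\text{ for all }\delta\},\\
\mathcal B_y&=\{x:\ |\delta^T(S(x)-\tilde S(y))|\le\epsilon\sqrt u\,\tilde N_y(\delta)\text{ for all }\delta\},\\
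\mathcal C_y&=\{x:\ |x^Ty-n\rho|\le\sqrt{un}\}.
\end{aligned}$$

**Lemma 6.** *There are constants $L,c_0,C$ such that, for every $x$ and $Y\sim g(\cdot|x,\vartheta)$,*
$$P(x\notin\mathcal A_Y)\le Ce^{-c_0u}.$$
*For every $\epsilon\in(0,1)$ there is also a constant $c_\epsilon>0$ such that $P(x\notin\mathcal B_Y\cap\mathcal C_Y)\le Ce^{-c_\epsilon u}$.*

*Proof.* Fix $\delta$ with $N_x(\delta)=1$, and put $h=\delta^TS$ and $F=\Gamma(\tilde h)$. Then $\|h\|\le u^{-1/2}$ and $\Gamma(h)(x)\le1$. By Lemma 1, $\|F\|\le C/u$ and $\Gamma_1(F)\le(C/u)F$. By (10),
$$1\le EF+u|\delta|^2\le C.$$

For $|\eta|$ below a small constant, Lemma 3 applies to the tilt $\eta uF$. It gives $\log Ee^{\eta u(F-EF)}\le C\eta^2u$. By Chernoff's bound, $|F-EF|\le1/2$ with probability at least $1-2e^{-cu}$. On this event,
$$1/2\le\tilde N_Y(\delta)^2\le C .$$

Apply the upper bound to an $N_x$-orthonormal basis. This gives $\tilde N_Y\le LN_x$ for a constant $L\ge1$. Then apply the lower bound to a $1/(5L)$-net of the $N_x$-unit sphere, which can be chosen with at most $(1+10L)^d$ points. Since $2^{-1/2}-1/5>1/2$, we obtain
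$$\tfrac12N_x\le\tilde N_Y\le LN_x\tag{12}$$
with probability at least $1-Ce^{-c_0u}$. This proves the first claim.

Next, (11) applied to $\eta\sqrt u\,h$ gives $\log Ee^{\eta\sqrt u(\tilde h(Y)-h(x))}\le C\eta^2u$ for small $|\eta|$. Hence $|\tilde h(Y)-h(x)|\le\epsilon\sqrt u/(2\sqrt d)$ with probability at least $1-2e^{-c_\epsilon u}$. If this holds for each vector of the orthonormal basis, and (12) holds, then $x\in\mathcal B_Y$. Finally, Hoeffding's inequality gives $P(x\notin\mathcal C_Y)\le2e^{-u/2}$. $\square$

Call $\theta_x\in\Theta_x$ *compatible* with $(y,\vartheta)$ if
$$p(\mathcal A_y^c|\theta_x,\vartheta,y)\le e^{-c_0u/2},\qquad p(\mathcal B_y|\theta_x,\vartheta,y)\ge1/2 .$$

**Lemma 7.** *There are constants $\epsilon$, $u_0$ and $C_*$ such that the following holds for $u\ge u_0$. Let $\theta_x$ be compatible with $(y,\vartheta)$. Suppose that $\theta_x'$ either is compatible too, or maximises $Q$ over $\Theta_x$ with $\theta_y=\vartheta$. Then*
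$$\tilde N_y(\theta_x'-\theta_x)\le C_*\sqrt u .$$
*In the second case we also have $D_{KL}\big(p(\cdot|\theta_x',\vartheta,y),\,p(\cdot|\theta_x,\vartheta,y)\big)\le Cu$.*

*Proof.* Put
$$\delta=\theta_x'-\theta_x,\qquad R=\tilde N_y(\delta),\qquad b=\epsilon\sqrt u\,R,\qquad h=\delta^T(S-\tilde S(y)).$$
Thus $|h|\le b$ on $\mathcal B_y$. For $s\in[0,1]$ let $\nu_s=p(\cdot|\theta_x+s\delta,\vartheta,y)$, which belongs to $\mathcal M(k,\lambda+\tau_1)$. Let $\psi(s)=\log E_{\nu_0}e^{sh}$.

Since $\nu_0(\mathcal B_y)\ge1/2$, we have $\psi(s)\ge-sb-\log2$. If $\theta_x'$ is compatible, then $1/2\le\nu_1(\mathcal B_y)\le e^{b-\psi(1)}$. If $\theta_x'$ maximises $Q$, then $\psi(1)=Q(\theta_x)-Q(\theta_x')\le0$. In both cases $\psi(1)\le b+\log2$. As $\psi$ is convex and $\psi(0)=0$,
$$|\psi(s)|\le sb+\log2\qquad(0\le s\le1).\tag{13}$$

Suppose that $R>C_*\sqrt u$, where $C_*\ge2$ and $C_*^2\ge8L^2\lambda^2d$. Since $|\delta|\le2\lambda\sqrt d$, every $x\in\mathcal A_y$ satisfies
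$$\Gamma(h)(x)\ge R^2/L^2-u|\delta|^2\ge R^2/(2L^2).$$
Let $s_0=\sqrt u/R\le1/2$, so that $s_0b=\epsilon u$. For $s\le s_0$, the Cauchy–Schwarz inequality and (13) give
$$\nu_s(\mathcal A_y^c)\le e^{\psi(2s)/2-\psi(s)}\,\nu_0(\mathcal A_y^c)^{1/2}\le4e^{2\epsilon u-c_0u/4}.$$
This is at most $1/2$ if $\epsilon\le c_0/16$ and $u_0$ is large enough.

Lemma 2 now gives $\psi''(s)=\operatorname{Var}_{\nu_s}h\ge c_1R^2$ on $[0,s_0]$, where $c_1$ does not depend on $\epsilon$. Using (13) again,
$$c_1u/4\le\psi(s_0)-2\psi(s_0/2)+\psi(0)\le2\epsilon u+3\log2 .$$
Take $\epsilon=\min(c_0,c_1,1)/16$ and $u_0$ large. This is then a contradiction, so $R\le C_*\sqrt u$.

In the second case $\psi(s)=Q(\theta_x)-Q(\theta_x+s\delta)$ is smallest at $s=1$, so $\psi'(1)\le0$. Therefore $D_{KL}(\nu_1,\nu_0)=\psi'(1)-\psi(1)\le b+\log2\le Cu$. $\square$

**Proof of Theorem 2.** Fix $\epsilon$ as in Lemma 7, and let $u\ge u_0$.

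*A set of high probability.* Let $r=\alpha_0\sqrt u$, where $\alpha_0$ is a small constant. Take any estimator $\hat\theta_y$, which we may assume has values in $[\tau_0,\tau_1]$. Consider the grid of points $\tau_0+jr/\sqrt n$ in that interval, and let $\vartheta(y)$ be a grid point within $r/\sqrt n$ of $\hat\theta_y(y)$.

With $\vartheta=\vartheta(y)$, let $\mathcal G_y$ be the set of $\theta$ such that:

1. $|\theta_y-\vartheta|\le2r/\sqrt n$;
2. $\theta_x$ is compatible with $(y,\vartheta)$;
3. $p(\mathcal B_y\cap\mathcal C_y|\theta,y)\ge1/2$.

Fix $\theta$ and a grid point $\vartheta$ that satisfies condition 1. There are at most five such points. Suppose first that $(X,Y)$ is generated with parameters $(\theta_x,\vartheta)$. By Lemma 6 and Markov's inequality, the event
$$\{\text{condition 2 fails}\}\cup\{X\notin\mathcal B_Y\cap\mathcal C_Y\}$$
has probability at most $Ce^{-cu}$.

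The likelihood ratio of $(\theta_x,\theta_y)$ to $(\theta_x,\vartheta)$ for $(X,Y)$ has second moment
$$\Big(1+\frac{(\tanh\theta_y-\tanh\vartheta)^2}{1-\tanh^2\vartheta}\Big)^n\le e^{Cr^2}.$$
For small enough $\alpha_0$, the Cauchy–Schwarz inequality shows that the same event has probability at most $Ce^{-cu}$ under $\theta$, with a smaller $c$. By Markov's inequality, condition 3 fails with at most twice this probability. Summing over the grid points and integrating over the prior gives
$$P(\theta\notin\mathcal G_Y)\le P\big(\sqrt n|\hat\theta_y-\theta_y|>r\big)+Ce^{-cu}.\tag{14}$$

*Minorisation.* For $\theta,\theta'\in\mathcal G_y$,
$$\log\frac{p(x|\theta',y)}{p(x|\theta,y)}=(\theta_x'-\theta_x)^TS(x)+(\theta_y'-\theta_y)\,x^Ty+\text{constant}.$$
By Lemma 7, the oscillation of this function on $\mathcal B_y\cap\mathcal C_y$ is at most $2\epsilon C_*u+8r\sqrt u\le C_1u$.

If $\mathcal G_y$ is nonempty, fix $\theta'\in\mathcal G_y$. Let $\zeta_y$ be $p(\cdot|\theta',y)$ conditioned on $\mathcal B_y\cap\mathcal C_y$. Condition 3 gives
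$$p(\cdot|\theta,y)\ge\beta\,\zeta_y\quad\text{for all }\theta\in\mathcal G_y,\qquad\text{where }\beta=\tfrac12e^{-C_1u}.$$
The distributions $K_y(\theta,\cdot)$, for $\theta\in\mathcal G_y$, therefore have a common component of mass $\beta$.

*Coupling.* Given $y$, start two chains from independent posterior draws. Use the standard minorisation coupling (Roberts and Rosenthal, 2004): whenever both chains are in $\mathcal G_y$, they merge at the next step with probability $\beta$.

Each chain is stationary. By Markov's inequality, the probability that one or other is outside $\mathcal G_y$ at $t/2$ or more of the times $0,\dots,t-1$ is at most $4p(\mathcal G_y^c|y)$. Otherwise there are at least $t/2$ opportunities to merge. The second chain remains stationary when we condition on the starting point of the first. Hence
$$\Delta(t)\le4P(\theta\notin\mathcal G_Y)+(1-\beta)^{t/2}.$$

Take $u=(\log t)/(2C_1)$, so that the last term is at most $e^{-\sqrt t/4}$. Apply (14) and take the infimum over estimators. Since $e$ is non-increasing, this gives the upper bound in (a) for small enough $\alpha$. The bounded range of $t$ for which $u<u_0$ is covered by increasing $C$. Part (b) follows because $e\equiv0$ when the noise is known.

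*The lower bound.* Let $\theta^{(0)},\theta^{(1)},\dots$ be the stationary chain, and let $X$ be the field drawn in its first iteration. Both $(\theta^{(0)},X,Y)$ and $(\theta^{(1)},X,Y)$ have the joint distribution of the model. Hence both $\tanh\theta_y^{(0)}$ and $\tanh\theta_y^{(1)}$ are within $n^{-1/2}$ of $X^TY/n$ in $L^2$. It follows that $E(\theta_y^{(1)}-\theta_y^{(0)})^2\le C/n$.

The kernel $K_y$ is reversible, and $1-z^t\le t(1-z)$ for $z\in[-1,1]$. The spectral theorem therefore gives $E(\theta_y^{(t)}-\theta_y^{(0)})^2\le Ct/n$. If $\theta'$ is an independent posterior draw, Chebyshev's inequality gives
$$P\big(\sqrt n\,|\theta_y'-\theta_y^{(0)}|>r\big)\le\Delta(t)+Ct/r^2 .$$
The left side is at least $e(r)$, because $\theta_y'$ is a randomised estimator of $\theta_y^{(0)}$. This completes the proof of (a).

*Part (c).* Here $\vartheta=\theta_y$. By (14), $p(\mathcal G_Y|Y)\ge1/2$ with probability at least $1-Ce^{-cu}$. For such $y$, the distribution $p(x|y)$ is at least half of a mixture of the distributions $p(x|\theta,y)$ with $\theta\in\mathcal G_y$. Lemma 7, convexity of relative entropy and data processing then give
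$$D_{KL}\big(K_y(\hat\theta,\cdot),\,p(\cdot|y)\big)\le Cu .$$

Let $F(\theta)=\|K_y^t(\theta,\cdot)-p(\cdot|y)\|_{TV}\in[0,1]$. For $a>0$ we have $e^{aF}\le1+e^aF$. The variational formula for relative entropy gives
$$\int F(\theta)\,K_y(\hat\theta,d\theta)\le a^{-1}\Big(Cu+e^a\int F(\theta)\,p(d\theta|y)\Big).$$
The expectation in (c) is therefore at most $Ce^{-cu}+a^{-1}(Cu+e^a\Delta(t))$. Take $a=\alpha\log t$ and $u=u_0+c^{-1}\log\log t$, and use (b). $\square$

## Appendix C: The Noise Level in the Ising Model

This appendix proves Theorem 3. By Theorem 2(a), it is enough to show that $e(r)\le Ce^{-cr^2}$, with constants that depend only on $\tau_0$ and $\tau_1$. This is trivial for grids of side less than 7, so we consider larger grids. We use polynomial estimating equations for the noise, in the manner of Frigessi and Piccioni (1990) and Barsky and Gandolfi (1995).

Call the set of sites within $\ell^1$ distance 3 of the origin the *patch*. For a function $F$ on the patch, let $\bar F$ be the average of its translates that fit inside the grid. We use two concentration bounds for bounded $F$. In each, the deviation exceeds $r/\sqrt n$ with probability at most $Ce^{-cr^2}$.

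1. $\bar F(Y)$ is close to $E[\bar F(Y)|X]$, by the bounded differences inequality.
2. $\bar F(X)$ is close to zero if $F$ has conditional mean zero given the sites outside some set $T$ within distance 2 of the origin.

The second bound follows from the coding method of Besag (1974). Split the translates into 49 classes according to their position modulo 7. Within one class the terms are conditionally independent and centred, given all sites outside the translates of $T$. Hoeffding's inequality then applies to each class.

Let $v_1,\dots,v_4$ be the neighbours of the origin, and let $W$ be the set of sites at distance 2 or 3. Put $s=(1,1,-1,-1)$ and $s'=(1,1,1,-1)$. For $A\subseteq W$ define
$$F_{A,\omega}(x)=x_0\,x_A\prod_{j=1}^4(1+\omega s_jx_{v_j}),\qquad M(\rho')=\max_{A\subseteq W}\big|\bar F_{A,1/\rho'}(Y)\big| .$$
Let $\hat\rho$ minimise $M$ over $[\tanh\tau_0,\tanh\tau_1]$. If $\rho$ is the true value, then
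$$E\big[\bar F_{A,1/\rho'}(Y)\big|X\big]=\rho^{1+|A|}\,\bar F_{A,\rho/\rho'}(X).\tag{15}$$

The function $F_{A,1}$ vanishes unless the neighbours of the origin take the values $s$. In that case $x_0$ has conditional mean zero. So the second concentration bound applies to $F_{A,1}$, with $T=\{0\}$.

Next let $m_j$ be the sum of the spins at the three neighbours of $2v_j$ other than $v_j$. Define
$$\phi_j=\frac{x_{2v_j}-\tanh(\theta_x(m_j-s_j'))}{\tanh(\theta_x(m_j+s_j'))-\tanh(\theta_x(m_j-s_j'))}.$$
This function is bounded because $\theta_x\in[\tau_0,\tau_1]$. Given all sites other than $2v_j$, its conditional mean is $1\{x_{v_j}=s_j'\}$.

Write $\prod_j\phi_j=\sum_{A\subseteq W}c_Ax_A$, so that $\sum_A|c_A|\le C$. Let $\chi$ be the indicator that the neighbours of the origin take the values $s'$. The sites of $T=\{0,2v_1,\dots,2v_4\}$ are pairwise non-adjacent. Given the sites outside $T$, the function
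$$\sum_Ac_AF_{A,\omega}-(1+\omega)^3(1-\omega)\tanh(2\theta_x)\,\chi\tag{16}$$
therefore has conditional mean zero, for every $\omega$. In addition, given the sites outside $\{v_1,\dots,v_4\}$, the conditional mean of $\chi$ is at least a positive constant.

Apply the first concentration bound to each coefficient of the polynomials $\omega\mapsto F_{A,\omega}$. Apply the second to each $F_{A,1}$, to each coefficient of the polynomial (16), and to $\chi$ minus its conditional mean. The number of these functions is bounded, and $\rho/\rho'$ lies in a fixed compact subset of $(0,\infty)$. Using (15), with probability at least $1-Ce^{-cr^2}$ we obtain
$$M(\rho)\le\frac{Cr}{\sqrt n},\qquad M(\rho')\ge c|\rho'-\rho|-\frac{Cr}{\sqrt n}\quad\text{for all }\rho'\in[\tanh\tau_0,\tanh\tau_1] .$$
On this event $|\hat\rho-\rho|\le Cr/\sqrt n$. The estimator $\hat\theta_y=\tanh^{-1}\hat\rho$ therefore gives $e(r)\le Ce^{-cr^2}$. $\square$
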